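# The regularized forward–backward splitting method at the critical step size for the mixed variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized forward–backward method has a step size $\beta_n$ and a regularization weight $\alpha_n$. For hemicontinuous monotone operators it has been analyzed under the condition $\beta_n^2/\alpha_n\to0$. We ask what it selects when this ratio has a finite positive limit. In finite dimension and for slowly varying parameters, bounded iterates follow, in a rotating frame, a gradient flow on the recurrent set of the problem. Its potential is the averaged like-norm minus a multiple of the kinetic energy. Such iterates converge to the minimum like-norm solution when the ratio is below a threshold determined by the highest recurrent frequency, with no Lipschitz assumption. If the like-norm is a squared distance, the threshold is exact for every problem with bounded domain and a unique solution. For convex minimization in Hilbert space, with bounded gradients and a Lipschitz-smooth like-norm, we prove a sharp error bound. It is attained by iterates that converge strongly to a solution other than the minimum-norm one.

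**Mathematics Subject Classification:** 47H05; 47J25; 65K15; 90C25

**Keywords:** Mixed variational inequality; Forward–backward splitting; Minimum like-norm solution; Averaging; Critical step size

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. We study the problem of finding $x\in H$ with

$$f(y)-f(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in H,\tag{MVI}$$

under the following standing hypotheses:

- $f:H\to(-\infty,+\infty]$ is a proper closed convex function.
- $A:H\to H$ is monotone and hemicontinuous.
- The solution set $\mathrm{Sol}$ is nonempty.

Given a continuously differentiable $\omega:H\to\mathbb R$ that is strongly convex with parameter $t>0$, the *minimum like-norm solution* $\bar x$ is the minimizer of $\omega$ over $\mathrm{Sol}$. To compute it, Guan and Song [12] studied the iteration

$$x_{n+1}=(1-s_n)x_n+s_n\operatorname{prox}_f^{\beta_n}\big(x_n-\alpha_n\nabla\omega(x_n)-\beta_nAx_n\big),\tag{1}$$

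which extends the projection method of Zhou et al. [20]. Among their assumptions are $\alpha_n/\beta_n\to0$ and $\beta_n^2/\alpha_n\to0$.

Conditions that make the squared step negligible against the regularization go back to Bruck [6] and to Bakushinskii and Polyak [2]. They are also imposed in the bilevel subgradient methods of [1, 13]. In [18], Solodov needed no such condition for gradients that are locally Lipschitz. When $A$ has Lipschitz constant $L_A$, the estimate in [12, Theorem 3.3] remains contractive if $L_A^2\limsup\beta_n^2/\alpha_n<2t$. Recent work on anchored gradient methods [8, 9, 19] obtains residual rates with $\beta_n^2$ comparable to $\alpha_n$, again with parameters tuned to $L_A$.

We ask what (1) selects when $c_n=s_n\beta_n^2/\alpha_n$ tends to a number $c>0$ that need not be small, and $A$ need not be Lipschitz. We work under the parameter conditions of Algorithm 3.1 below.

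Suppose first that $\dim H<\infty$. The bounded complete orbits of $-\dot u\in Au+\partial f(u)$ fill a closed convex set $\mathcal R\supseteq\mathrm{Sol}$. On this set the flow is a rotation about $\bar x$ with a skew generator $L$. Let $\theta=\|L\|$, and let $\bar\omega$ be the average of $\omega$ along the rotation. We prove the following.

- In the rotating frame, bounded iterates follow the gradient flow of the problem
$$\min_{x\in\mathcal R}\ \bar\omega(x)-\frac c4\|L(x-\bar x)\|^2\tag{2}$$
(Theorem 3.2). They approach its critical set if its critical values contain no interval (Theorem 3.3).
- Bounded iterates converge to $\bar x$ if $c\theta^2<2t$ (Theorem 3.1).
- This threshold is exact for each problem in which $\operatorname{dom}f$ is bounded, $\omega=\frac t2\|\cdot-a\|^2$, and $\bar x$ lies in the relative interior of $\mathrm{Sol}$. If $c\theta^2>2t$, there are points arbitrarily near $\bar x$ from which the method, started at any sufficiently late index, stays away from $\mathrm{Sol}$ (Corollary 3.1).

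In infinite dimension there is a second obstruction, present even for gradients. It is the gap between Gâteaux and Fréchet differentiability, and we determine its worst-case effect (Theorem 4.1 and Example 5.3).

Several ingredients are known. The isometric structure of limit sets of contraction semigroups is due to Dafermos and Slemrod [10]. Comparisons between discrete and continuous trajectories are surveyed in [15]. For smooth unconstrained games, correction terms like the one in (2) arise in backward error analysis [16]. We also use the idea of averaging [17] and Benaïm's argument on critical values [4]. The main difficulty here is that $A$ cannot be expanded, $\partial f$ is set-valued, and $\mathcal R$ attracts at no guaranteed rate. Proposition 3.2 overcomes this by monotonicity.

## 2 Mathematical toolbox

The point $p=\operatorname{prox}_f^\beta(x)$ is characterized by $x-p\in\beta\,\partial f(p)$. The operator $A+\partial f$ is maximal monotone with zero set $\mathrm{Sol}$, and its domain is dense in $D=\overline{\operatorname{dom}f}$. If $\dim H<\infty$, then $A$ is continuous. For these facts see [3, 5]. We write $N_C$ for the normal cone of a convex set $C$.

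**Lemma 2.1** [5, Chapter III] *Let $T+\kappa I$ be maximal monotone for some $\kappa\ge0$. For each $\xi\in\operatorname{dom}T$ there is a unique locally Lipschitz $u:[0,\infty)\to\operatorname{dom}T$ with $u(0)=\xi$ and $-\dot u\in Tu$ almost everywhere.*

*If $\kappa=0$, then $u$ is Lipschitz, and the solution maps extend to a continuous semigroup $S(\tau)$ of nonexpansive maps of $\overline{\operatorname{dom}T}$. Moreover, if $\tau\mapsto S(\tau)x$ has right derivative $-v$ at $0$, then $v\in Tx$.*

**Lemma 2.2** [7, Theorem 1.6.15] *A nonexpansive map of a compact metric space onto itself is an isometry.*

**Lemma 2.3** (Kronecker–Weyl) *Let $L$ be a skew matrix, and let $\mathbb T$ be the closure of $\{e^{\tau L}:\tau\in\mathbb R\}$, with Haar probability measure $dU$. For every continuous $\varphi$ on $\mathbb T$,*

$$\lim_{\Theta\to\infty}\frac1\Theta\int_0^\Theta\varphi(e^{-\tau L})\,d\tau=\int_{\mathbb T}\varphi(U)\,dU.$$

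**Lemma 2.4** (cf. [12, Lemma 2.2]) *Let $\mu_n\in[0,1]$ and $\sum\mu_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-\mu_n)a_n+\mu_nq_n$ for large $n$, then $\limsup a_n\le\limsup q_n$.*

## 3 Main result

After a translation, we assume from now on that $\bar x=0$.

**Algorithm 3.1** Iterate (1) with $\alpha_n,\beta_n\in(0,1)$ and $s_n\in(0,1]$ such that

(i) $s_n\to s>0$;

(ii) $\beta_n\to0$, $\alpha_n/\beta_n\to0$, and $\sum\alpha_n=\infty$;

(iii) $|\alpha_{n+1}/\alpha_n-1|+|\beta_{n+1}/\beta_n-1|=o(\beta_n)$.

Condition (iii) is weaker than the variation condition of [12]. For instance, it allows $\alpha_n$ and $\beta_n$ to be multiples of $n^{-1}$ and $n^{-1/2}$. Set

$$\gamma_n=\frac{\alpha_n}{\beta_n},\qquad\lambda_n=s_n\beta_n,\qquad c_n=\frac{s_n\beta_n^2}{\alpha_n},\qquad\bar c=\limsup c_n.$$

The *fast time* is $\tau_n=\sum_{k<n}\lambda_k$, and the *slow time* is $\sigma_n=\sum_{k<n}s_k\alpha_k$.

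Let $p_n$ be the proximal point in (1), and let $w_n=\nabla\omega(x_n)$. Then there is $b_n\in\partial f(p_n)$ such that

$$d_n=Ax_n+b_n+\gamma_nw_n,\qquad p_n=x_n-\beta_nd_n,\qquad x_{n+1}=x_n-\lambda_nd_n.\tag{3}$$

A *run* is a sequence $\{x_n\}_{n\ge m}$ satisfying (1). A statement in which $m\to\infty$ refers to a sequence of runs whose starting indices tend to infinity. These may be tails of one run or different runs.

**Proposition 3.1** *Let $\bar c<\infty$. A run is bounded if $\operatorname{dom}f$ is bounded, or if $\nabla\omega$ is Lipschitz continuous and $\{Ax_n\}$ is bounded.*

*Proof* In the first case the run stays in the convex hull of its starting point and $\operatorname{dom}f$.

In the second case put $a_n=Ax_n-A0$, $\hat b_n=b_n+A0$, and

$$h_n=\langle a_n,x_n\rangle+\langle\hat b_n,p_n\rangle+\tfrac12\beta_n\|\hat b_n\|^2.$$

All three terms are nonnegative, by monotonicity and because $-A0\in\partial f(0)$. Expand $\|x_n-\lambda_nd_n\|^2$ using (3), the inequality $\lambda_n\le\beta_n$, and

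$$\|d_n\|^2-2\langle\hat b_n,d_n\rangle=\|a_n+\gamma_nw_n\|^2-\|\hat b_n\|^2.$$

Strong monotonicity of $\nabla\omega$ then gives

$$\|x_{n+1}\|^2\le(1-2ts_n\alpha_n)\|x_n\|^2+2s_n\alpha_nQ_n,\tag{4}$$

where

$$Q_n=-\langle\nabla\omega(0),x_n\rangle-\frac{h_n}{\gamma_n}+\frac{c_n}{2s_n}\|a_n+\gamma_nw_n\|^2.$$

Since $\gamma_n\to0$, we have $Q_n\le C+\frac t2\|x_n\|^2$ for large $n$. Lemma 2.4 now applies. □

**In the rest of this section, $\dim H<\infty$.** Let $S(\tau)$ be the semigroup of $A+\partial f$. A *complete orbit* is a map $u:\mathbb R\to D$ with $u(\tau+\tau')=S(\tau)u(\tau')$ for all $\tau\ge0$ and $\tau'\in\mathbb R$. The *recurrent set* $\mathcal R$ is the union of all bounded complete orbits. Put $W=\operatorname{span}\mathcal R$.

**Lemma 3.1** *There is a unique skew linear map $L$, vanishing on $W^\perp$, such that $S(\tau)=e^{-\tau L}$ on $\mathcal R$. With $B=A-L$, the following hold:*

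(i) *$\mathcal R$ is closed, convex and invariant under every $e^{\tau L}$, and $\mathrm{Sol}=\mathcal R\cap\ker L$.*

(ii) *For $x,z\in\mathcal R$ we have $-Bx\in\partial f(x)$ and $f(z)-f(0)=-\langle Bx,z\rangle$. In particular, $Bx-Bz\perp W$.*

(iii) *$\operatorname{dist}(S(\tau)\xi,\mathcal R)\to0$ as $\tau\to\infty$, uniformly for $\xi$ in bounded subsets of $D$.*

*Proof* Consider the union of the complete orbits contained in a given ball. The map $S(\tau)$ sends this set onto itself, and hence sends its compact closure onto itself. By Lemma 2.2, $S(\tau)$ is an isometry of $\mathcal R$ onto itself. It fixes $0$, so it preserves inner products and extends uniquely to an orthogonal map of $W$. These maps form a continuous semigroup and therefore equal $e^{-\tau L}$ with $L$ skew. We extend $L$ by zero on $W^\perp$.

(i) The operator $B$ is continuous and monotone, so the zero set $F$ of $B+\partial f$ is closed and convex. By Lemma 2.1, $\mathcal R\subseteq F$. Conversely, if $e^{-\tau L}x\in F$ for all real $\tau$, then this curve is a bounded complete orbit. Hence $\mathcal R=\bigcap_\tau e^{\tau L}F$. Solutions are constant orbits, and every point of $F\cap\ker L$ is a solution. This proves (i).

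(ii) Since $\mathcal R\subseteq F$, we have

$$f(z)-f(x)\ge-\langle Bx,z-x\rangle,\qquad f(x)-f(z)\ge-\langle Bz,x-z\rangle.$$

The sum of these inequalities reads $0\ge\langle Bx-Bz,x-z\rangle$. By monotonicity, both are equalities. Subtracting from the first equality its instance $z=0$ gives (ii).

(iii) The limit set of a trajectory is compact, and each $S(\tau)$ maps it onto itself. It is therefore contained in $\mathcal R$. The convergence is uniform on bounded sets because the functions $\operatorname{dist}(S(\tau)\,\cdot\,,\mathcal R)$ are $1$-Lipschitz. □

**Remark 3.1** The number $\theta=\|L\|$ is the highest frequency of a bounded complete orbit. By (ii), for $x,z\in\mathcal R$ the vector $L(x-z)$ is the projection of $Ax-Az$ onto $W$. Thus $\theta\le L_A$ whenever $A$ is $L_A$-Lipschitz.

Also, $\langle Ax-Az,x-z\rangle=0$ on $\mathcal R$. Hence $\theta=0$ whenever this equality forces $Ax=Az$, as it does for gradients and for strictly monotone operators.

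With $\mathbb T$ as in Lemma 2.3, define

$$\bar\omega(x)=\int_{\mathbb T}\omega(Ux)\,dU,\qquad E_c(x)=\bar\omega(x)-\frac c4\|Lx\|^2.$$

Both functions are $\mathbb T$-invariant, $\bar\omega$ is $t$-strongly convex, and $\nabla E_c=\nabla\bar\omega+\frac c2L^2$.

The map $P=\int_{\mathbb T}U\,dU$ is the orthogonal projection onto $\ker L$. By Lemma 3.1(i), it sends $\mathcal R$ into $\mathrm{Sol}$. For $x\in\mathcal R$, optimality of $\bar x=0$ therefore gives $\langle\nabla\bar\omega(0),x\rangle=\langle\nabla\omega(0),Px\rangle\ge0$. Consequently,

$$\langle\nabla E_c(x),x\rangle\ge\big(t-\tfrac12c\theta^2\big)\|x\|^2,\quad\forall x\in\mathcal R.\tag{5}$$

We first describe the runs in fast time.

**Lemma 3.2** *Let $\Theta>0$. If $m\to\infty$ and $x_m\to\xi\in D$, then $x_n-S(\tau_n-\tau_m)\xi\to0$ uniformly for $0\le\tau_n-\tau_m\le\Theta$.*

*Proof* Take $\xi'\in\operatorname{dom}\partial f$ with $\|\xi'-\xi\|<1$, and put $u(\tau)=S(\tau-\tau_m)\xi'$. Then $\|u\|\le\|\xi'\|$, and $q=-\dot u-Au\in\partial f(u)$ is essentially bounded.

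Suppose that $\|x_n\|\le\|\xi'\|+2$. On $[\tau_n,\tau_{n+1}]$ let $X=x_n-(\tau-\tau_n)d_n$. Then $X-p_n=\kappa(\tau)d_n$, where $0\le\kappa\le\beta_n$ and the mean of $\kappa$ is at least $\beta_n/2$. Monotonicity of $A$ and of $\partial f$ gives

$$\begin{aligned}-\frac{d}{d\tau}\tfrac12\|X-u\|^2&\ge\langle Ax_n-Au,X-x_n\rangle+\langle b_n-q,X-p_n\rangle+\gamma_n\langle w_n,X-u\rangle\\&\ge\kappa\|d_n\|^2-C\beta_n\|d_n\|-C\gamma_n,\end{aligned}$$

with $C$ independent of $n$ and of the run. Integrating and maximizing over $\|d_n\|$, we obtain

$$\|x_{n+1}-u(\tau_{n+1})\|^2\le\|x_n-u(\tau_n)\|^2+C'\lambda_n(\beta_n+\gamma_n).$$

By induction, for large $m$ the assumed bound on $\|x_n\|$ holds throughout the window, and $\|x_n-u(\tau_n)\|^2\le\|\xi-\xi'\|^2+o(1)$ there. Since $\xi'$ can be taken arbitrarily close to $\xi$ and $S(\tau)$ is nonexpansive, the lemma follows. □

**Lemma 3.3** (i) *Every bounded run satisfies $\operatorname{dist}(x_n,\mathcal R)\to0$.*

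(ii) *Let $\rho>0$. If $m\to\infty$ and $x_m\to\xi\in\mathcal R$, then $\operatorname{dist}(x_n,\mathcal R)\to0$ uniformly over those $n\ge m$ for which $\|x_m\|,\dots,\|x_n\|\le\rho$.*

*Proof* Convexity of $D$ gives

$$\operatorname{dist}(x_{n+1},D)\le(1-s_n)\operatorname{dist}(x_n,D).\tag{6}$$

We argue along subsequences. In (ii), the case of bounded $\tau_n-\tau_m$ follows from Lemma 3.2.

If instead $\tau_n-\tau_m\to\infty$, and also in (i), fix $\Theta>0$ and let $j$ be the last index with $\tau_j\le\tau_n-\Theta$. By (6), we may assume that $x_j\to\xi'\in D$, where $\xi'$ lies in a ball independent of $\Theta$. Lemma 3.2 gives $x_n\to S(\Theta)\xi'$. By Lemma 3.1(iii), this point is arbitrarily close to $\mathcal R$ when $\Theta$ is large. □

The next estimate is the main step. Given $\Theta>0$, let $m'$ be the first index with $\tau_{m'}\ge\tau_m+\Theta$. We call $[m,m']$ a *block*.

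**Proposition 3.2** *Let $\bar c<\infty$ and $\rho,\varepsilon>0$. There are $\Theta,\delta>0$ and $N$ with the following property. If $m\ge N$, $\|x_m\|\le\rho$ and $\operatorname{dist}(x_m,\mathcal R)\le\delta$, then every $y\in\mathcal R$ with $\|y\|\le\rho$ satisfies*

$$\frac{\|e^{(\tau_{m'}-\tau_m)L}x_{m'}-y\|^2-\|x_m-y\|^2}{2(\sigma_{m'}-\sigma_m)}\le\varepsilon-\langle\nabla E_{c_m}(x_m),x_m-y\rangle.\tag{7}$$

*Proof* Let

$$G_\Theta(x)=\frac1\Theta\int_0^\Theta e^{\tau L}\nabla\omega(e^{-\tau L}x)\,d\tau.$$

By Lemma 2.3 and equicontinuity, we can fix $\Theta$ such that $\|G_\Theta(x)-\nabla\bar\omega(x)\|\le\varepsilon/(4\rho)$ for $\|x\|\le\rho$.

If no $\delta$ and $N$ work, then (7) fails along a sequence with $m\to\infty$, $x_m\to\xi\in\mathcal R$, $y\to\eta\in\mathcal R$ and $c_m\to c$. All estimates below are uniform for $m\le n\le m'$. Lemma 3.2 and condition (iii) give

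$$x_n-e^{-(\tau_n-\tau_m)L}\xi\to0,\qquad\beta_n/\beta_m\to1,\qquad\gamma_n/\gamma_m\to1.\tag{8}$$

Put $y_n=e^{-(\tau_n-\tau_m)L}y\in\mathcal R$, $r_n=x_n-y_n$ and $v_n=d_n-Lx_n$. We do not assume that $v_n$ is bounded. From $x_{n+1}=(I-\lambda_nL)x_n-\lambda_nv_n$ we get

$$e^{\lambda_nL}r_{n+1}=r_n-\lambda_nv_n-\lambda_n^2Lv_n-\tfrac12\lambda_n^2L^2x_n+O\big(\lambda_n^3(1+\|v_n\|)\big).$$

Hence

$$\begin{aligned}\tfrac12\|r_{n+1}\|^2-\tfrac12\|r_n\|^2={}&-\lambda_n\langle v_n,r_n\rangle+\lambda_n^2\langle v_n,Lr_n\rangle-\tfrac12\lambda_n^2\langle L^2x_n,r_n\rangle\\&+\tfrac12\lambda_n^2\|v_n\|^2+O\big(\lambda_n^3(1+\|v_n\|^2)\big).\end{aligned}\tag{9}$$

Write $v_n=(Bx_n-By_n)+(b_n+By_n)+\gamma_nw_n$. Since $B$ is monotone, $b_n\in\partial f(p_n)$ and $-By_n\in\partial f(y_n)$, we have

$$\langle v_n,r_n\rangle\ge\gamma_n\langle w_n,r_n\rangle+\beta_n\langle b_n+By_n,d_n\rangle.\tag{10}$$

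With $k_n=Bx_n-By_n+\gamma_nw_n$, the last inner product equals

$$\langle v_n-k_n,v_n+Lx_n\rangle=\|v_n\|^2+\langle Lx_n-k_n,v_n\rangle-\langle k_n,Lx_n\rangle.$$

Because $Lx_n\in W$, Lemma 3.1(ii) and (8) show that $\langle k_n,Lx_n\rangle\to0$.

Set $\phi_n=k_n-Lx_n+s_nLr_n$. Insert (10) into (9), and use (8), $\lambda_n^2=c_n\lambda_n\gamma_n$ and $1-s_n/2\ge1/2$. For large $m$ this yields

$$\begin{aligned}\tfrac12\|r_{n+1}\|^2-\tfrac12\|r_n\|^2\le{}&-\lambda_n\gamma_n\big\langle w_n+\tfrac12c_nL^2x_n,r_n\big\rangle\\&+\lambda_n\beta_m\big(\langle\phi_n,v_n\rangle-\tfrac14\|v_n\|^2+o(1)\big).\end{aligned}\tag{11}$$

We claim that

$$\limsup\sum_{n=m}^{m'-1}\lambda_n\big(\langle\phi_n,v_n\rangle-\tfrac14\|v_n\|^2\big)\le0.\tag{12}$$

By (8) and condition (i), $\phi_n=\phi(\tau_n-\tau_m)+o(1)$ for a fixed continuous $\phi:[0,\Theta]\to H$. Given $\kappa>0$, choose a Lipschitz function $\psi$ with $\|\psi-\phi\|_\infty<\kappa$. For large $m$, the bracket in (12) is at most $\langle\psi(\tau_n-\tau_m),v_n\rangle+\kappa^2$. Moreover, (8) gives

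$$\sum_{j=m}^{n-1}\lambda_jv_j=x_m-x_n-\sum_{j=m}^{n-1}\lambda_jLx_j\to0.$$

Summation by parts therefore shows that $\sum_n\lambda_n\langle\psi(\tau_n-\tau_m),v_n\rangle\to0$. The upper limit in (12) is thus at most $\Theta\kappa^2$, which proves the claim.

Now sum (11) over the block and divide by $\sigma_{m'}-\sigma_m=\gamma_m\Theta(1+o(1))$. The ratio $\beta_m/\gamma_m=c_m/s_m$ is bounded, so by (12) the second line of (11) contributes a nonpositive upper limit. The first line gives a Riemann sum. Hence the upper limit of the left side of (7) is at most

$$-\big\langle G_\Theta(\xi)+\tfrac c2L^2\xi,\xi-\eta\big\rangle\le\tfrac\varepsilon2-\langle\nabla E_c(\xi),\xi-\eta\rangle.$$

This contradicts the failure of (7). □

**Theorem 3.1** *Let $\dim H<\infty$, $\bar c<\infty$ and $\bar c\,\theta^2<2t$. Then every bounded run of Algorithm 3.1 converges to the minimum like-norm solution.*

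*Proof* Put $\mu=t-\bar c\theta^2/2$, and let $\rho$ bound the run. Given $\varepsilon>0$, take $\Theta$ from Proposition 3.2. Form consecutive blocks $m_{j+1}=m_j'$, and put $\Delta_j=\sigma_{m_{j+1}}-\sigma_{m_j}$. Then $\Delta_j\to0$ and $\sum\Delta_j=\infty$.

By Lemma 3.3(i), (5), and (7) with $y=0$, we have for large $j$

$$\|x_{m_{j+1}}\|^2\le(1-2\mu\Delta_j)\|x_{m_j}\|^2+4\varepsilon\Delta_j.$$

Lemma 2.4 gives $\limsup\|x_{m_j}\|^2\le2\varepsilon/\mu$. By Lemma 3.2, $\|x_n\|\le\|x_{m_j}\|+o(1)$ on the $j$th block. Since $\varepsilon$ is arbitrary, $x_n\to0$. □

We next describe the runs for any finite value of $c$. By Lemma 2.1, the inclusion

$$-\dot Z\in\nabla E_c(Z)+N_{\mathcal R}(Z),\qquad Z(0)=\xi\in\mathcal R,\tag{13}$$

has a unique solution $Z(\sigma)=\Phi(\sigma)\xi$. Let

$$K_c=\{x\in\mathcal R:-\nabla E_c(x)\in N_{\mathcal R}(x)\}$$

be the critical set of (2). Almost everywhere, $\dot Z$ is orthogonal to $N_{\mathcal R}(Z)$, so $\frac d{d\sigma}E_c(Z)=-\|\dot Z\|^2$. Thus $E_c$ is nonincreasing along $\Phi$, and

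$$E_c(\Phi(1)\xi)=E_c(\xi)\quad\Longrightarrow\quad\xi\in K_c.\tag{14}$$

**Theorem 3.2** *Let $\dim H<\infty$, $c_n\to c<\infty$ and $\Sigma>0$. If $m\to\infty$ and $x_m\to\xi\in\mathcal R$, then*

$$x_n-e^{-(\tau_n-\tau_m)L}\,\Phi(\sigma_n-\sigma_m)\xi\to0$$

*uniformly for $0\le\sigma_n-\sigma_m\le\Sigma$. By Lemma 3.3(i), this applies to every convergent subsequence of a bounded run.*

*Proof* Let $Z=\Phi(\cdot)\xi$ and $\rho=1+\max_{[0,\Sigma+1]}\|Z\|$. Put

$$z_n=e^{(\tau_n-\tau_m)L}x_n,\qquad Z_n=Z(\sigma_n-\sigma_m).$$

Given $\varepsilon>0$, form blocks as in the previous proof, starting from $m_0=m$. Let $V_j=\frac12\|z_{m_j}-Z_{m_j}\|^2$. Let $j^*$ be the first $j$ for which $V_j>1/8$ or $\sigma_{m_j}-\sigma_m>\Sigma$.

For $j<j^*$ we have $\|x_{m_j}\|\le\rho-1/2$. By (6) and Lemma 3.2, $\|x_n\|\le\rho$ for all $n\le m_{j^*}$ once $m$ is large. Lemmas 3.3(ii) and 3.2 then give

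$$\operatorname{dist}(z_n,\mathcal R)=o(1),\qquad z_n-z_{m_j}=o(1)\qquad(m_j\le n\le m_{j+1}).$$

These statements are uniform in $j<j^*$, because the lemmas apply to a convergent subsequence of any selection of blocks.

Since $E_c$ and $\mathcal R$ are $\mathbb T$-invariant, (7) gives

$$\tfrac12\|z_{m_{j+1}}-Z_{m_j}\|^2\le V_j+\Delta_j\big(\varepsilon+o(1)-\langle\nabla E_c(z_{m_j}),z_{m_j}-Z_{m_j}\rangle\big).$$

The normal vector in (13) is bounded on $[0,\Sigma+1]$. Hence, for every $z\in H$,

$$\frac d{d\sigma}\tfrac12\|Z-z\|^2\le\langle\nabla E_c(Z),z-Z\rangle+C\operatorname{dist}(z,\mathcal R).$$

Integrating over the block with $z=z_{m_{j+1}}$, we get

$$V_{j+1}\le\tfrac12\|z_{m_{j+1}}-Z_{m_j}\|^2+\Delta_j\big(\langle\nabla E_c(Z_{m_j}),z_{m_j}-Z_{m_j}\rangle+o(1)\big).$$

As $\nabla E_c+\frac12c\theta^2I$ is monotone, the two block estimates imply $V_{j+1}\le(1+c\theta^2\Delta_j)V_j+2\varepsilon\Delta_j$ for large $m$. Therefore

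$$V_j\le e^{c\theta^2(\Sigma+1)}\big(V_0+2\varepsilon(\Sigma+1)\big),\qquad j\le j^*.$$

Here $V_0\to0$. For small $\varepsilon$ the right side is eventually below $1/8$, so the blocks up to $j^*$ cover the whole window. Since $\varepsilon$ is arbitrary, the result follows. □

**Lemma 3.4** *Let $c_n\to c<\infty$, $\rho>0$ and $\ell\notin E_c(K_c)$. Suppose that $m\to\infty$ and $x_m\to\xi\in\mathcal R$ with $E_c(\xi)<\ell$. Then, for large $m$, $E_c(x_n)<\ell$ as long as the run stays in the ball of radius $\rho$.*

*Proof* Suppose not, and let $n$ be the first index with $E_c(x_n)\ge\ell$. If $\sigma_n-\sigma_m$ is bounded along a subsequence, Theorem 3.2 gives $\limsup E_c(x_n)\le E_c(\xi)$ along it, which is impossible.

Hence $\sigma_n-\sigma_m\to\infty$. Let $j$ be the last index with $\sigma_j\le\sigma_n-1$. By Lemma 3.3(ii), we may assume that $x_j\to\xi'\in\mathcal R$. Theorem 3.2 yields

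$$\ell\le\lim E_c(x_n)=E_c(\Phi(1)\xi')\le E_c(\xi')\le\ell.$$

By (14), $\ell\in E_c(K_c)$, a contradiction. □

**Theorem 3.3** *Let $\dim H<\infty$ and $c_n\to c<\infty$, and assume that $E_c(K_c)$ has empty interior. Then, for every bounded run, $E_c(x_n)$ converges and $\operatorname{dist}(x_n,K_c)\to0$. In particular, every bounded run converges to $\bar x$ if $K_c=\{\bar x\}$.*

*Proof* Choose a cluster point $\xi\in\mathcal R$ with $E_c(\xi)=\liminf E_c(x_n)$. Lemma 3.4 gives $\limsup E_c(x_n)\le\ell$ for every $\ell>E_c(\xi)$ outside $E_c(K_c)$. Hence $E_c(x_n)$ converges. By Theorem 3.2, every cluster point $\xi'$ then satisfies $E_c(\Phi(1)\xi')=E_c(\xi')$, and (14) applies. □

**Corollary 3.1** *Let $\dim H<\infty$ and $c_n\to c<\infty$. Assume that $\operatorname{dom}f$ is bounded, $\omega=\frac t2\|\cdot-a\|^2$, and $\bar x$ lies in the relative interior of $\mathrm{Sol}$, as it does when the solution is unique.*

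(i) *If $c\theta^2<2t$, every run converges to $\bar x$.*

(ii) *If $c\theta^2>2t$, there are points $\xi$ arbitrarily close to $\bar x$ such that, for all sufficiently large $m$, the run with $x_m=\xi$ satisfies $\inf_n\operatorname{dist}(x_n,\mathrm{Sol})>0$.*

*Proof* Part (i) follows from Proposition 3.1 and Theorem 3.1.

For (ii), take $x$ in the relative interior of $\mathcal R$. Averaging the $\mathbb T$-images of a small ball about $x$ shows that $Px$ is also in the relative interior of $\mathcal R$. A small negative multiple of $Px$ belongs to $\mathrm{Sol}$. Hence $\mathcal R$ contains a ball of $W$ about $0$, say of radius $r$.

Since $0$ is relatively interior to $\mathrm{Sol}$, we have $a\perp\mathrm{Sol}$. It follows that

$$E_c(x)=E_c(0)+\tfrac12\langle Mx,x\rangle\quad(x\in W),\qquad M=tI+\tfrac c2L^2.$$

The symmetric map $M$ has the negative eigenvalue $t-c\theta^2/2$ on $W$. Let $\kappa$ be the least modulus of its nonzero eigenvalues. For $x\in K_c$, testing criticality against the ball gives

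$$r\|Mx\|\le-\langle Mx,x\rangle\le\|Mx\|^2/\kappa.$$

So either $Mx=0$ or $\langle Mx,x\rangle\le-r^2\kappa$. Thus no critical value lies in $(E_c(0)-r^2\kappa/2,E_c(0))$.

Take a short eigenvector $\xi$ for the negative eigenvalue, and a noncritical $\ell$ with $E_c(\xi)<\ell<E_c(0)$. Runs from $\xi$ stay in $\operatorname{dom}f$. By Lemma 3.4, $E_c(x_n)<\ell$ for all $n\ge m$ once $m$ is large. Since $E_c=\omega\ge E_c(0)$ on the compact set $\mathrm{Sol}$, the assertion follows. □

## 4 Application

Now let $H$ have any dimension, and let $g:H\to\mathbb R$ be convex and Gâteaux differentiable. With $A=\nabla g$, problem (MVI) is

$$\min_{x\in H}f(x)+g(x).\tag{P}$$

Define

$$J=\limsup_{x\to\bar x}\|\nabla g(x)-\nabla g(\bar x)\|.$$

This number is finite, and it vanishes exactly when $g$ is Fréchet differentiable at $\bar x$ [3, Chapter 17].

**Theorem 4.1** *Let $\{x_n\}$ be a run of Algorithm 3.1 with $A=\nabla g$. Assume that $\bar c<\infty$, $\nabla\omega$ is Lipschitz continuous, and $\{\nabla g(x_n)\}$ is bounded. Then*

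$$\limsup_{n\to\infty}\|x_n-\bar x\|\le J\sqrt{\frac{\bar c}{2st}}.\tag{15}$$

*In particular, $x_n\to\bar x$ strongly if $g$ is Fréchet differentiable at $\bar x$, however large $\bar c$ is.*

*Proof* Moving a linear function from $g$ to $f$ does not change (1). We may therefore assume that $\nabla g(0)=0$ and that both $f$ and $g$ attain the minimum value $0$ at $\bar x=0$.

The run is bounded by Proposition 3.1. By (4) and Lemma 2.4, it suffices to prove that $\limsup Q_n\le\bar cJ^2/(2s)$. We need only consider a subsequence on which $Q_n\ge0$.

On such a subsequence $h_n=O(\gamma_n)\to0$. Hence $g(x_n)\to0$, $f(p_n)\to0$ and $x_n-p_n\to0$. Every weak cluster point of the subsequence therefore solves (P), which gives $\liminf\langle\nabla\omega(0),x_n\rangle\ge0$.

By convexity, for every $y\in H$,

$$\langle\nabla g(x_n),y\rangle\le g(y)+h_n\le\langle\nabla g(y),y\rangle+h_n.$$

Taking the supremum over $\|y\|\le r$ gives

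$$\|\nabla g(x_n)\|\le\sup_{\|y\|\le r}\|\nabla g(y)\|+h_n/r.$$

Letting $n\to\infty$ and then $r\to0$, we get $\limsup\|\nabla g(x_n)\|\le J$ along the subsequence. The required bound on $Q_n$ follows. □

## 5 Examples

**Example 5.1** (Matrix games) Let $f$ be the indicator of a product of two simplices, and let $A(p,q)=(Gq,-G^{\mathsf T}p)$. Suppose that the equilibrium $\bar x$ is unique. It is then strictly complementary [11]. Let $P_1$ and $P_2$ be the orthogonal projections onto the zero-sum vectors carried by the supports of the two equilibrium strategies.

By Lemma 3.1(ii), $\langle A\bar x,z-\bar x\rangle=0$ on $\mathcal R$. So $\mathcal R$ lies in the face determined by these supports. By strict complementarity, the small orbits about $\bar x$ of the skew map

$$(p,q)\mapsto(P_1GP_2q,\,-P_2G^{\mathsf T}P_1p)$$

within this face are trajectories of the flow. Hence $\theta=\|P_1GP_2\|$. The threshold in Corollary 3.1 thus depends only on the payoffs between strategies used at equilibrium, whereas $L_A=\|G\|$.

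**Example 5.2** (A selected cycle) Let $H=\mathbb R\times\mathbb C$, $A(u,\zeta)=(0,i\zeta)$, $\omega=\frac12\|\cdot\|^2$ and $c_n\to c$. Let $f$ be the indicator of $C=\{|\zeta|^2\le u\le1\}$. Then $\mathcal R=C$, $\theta=1$, and

$$E_c(u,\zeta)=\tfrac12u^2-\tfrac{c-2}4|\zeta|^2.$$

For $2<c<6$, the set $K_c$ consists of the origin and the circle $u=|\zeta|^2=(c-2)/4$. By Lemma 3.4 and Theorem 3.3, a run started sufficiently late from a given point of $C$ with $E_c<0$ approaches this circle. The center of the circle is a solution different from $\bar x$.

If instead $C=\{|\zeta|\le u\le1\}$, then $\langle\nabla E_c(x),x\rangle>0$ on $C\setminus\{0\}$ for all $c<4$. In that range $K_c=\{0\}$ and every run converges. So the relative interior assumption in Corollary 3.1(ii) cannot be dropped.

**Example 5.3** (Equality in (15)) Let $\dim H=\infty$, $f=0$ and $\omega=\frac12\|\cdot\|^2$. Take any parameters of Algorithm 3.1 with $s_n=1$ and $c_n\to c\in(0,\infty)$, and put $\varrho=\sqrt{c/2}$. We construct a Lipschitz, Gâteaux differentiable convex $g$ with $\bar x=0$ and $J=1$, together with a run that converges strongly to a minimizer of norm $\varrho$. The use of successive orthogonal gradients follows the lower bounds of Nemirovsky and Yudin [14].

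Let $e,e_0,e_1,\dots$ be orthonormal, and let $\pi_n=\prod_{j<n}(1-\alpha_j)$. Choose a strictly decreasing, square summable sequence $\eta_k>0$ with $\eta_k=o(\beta_{2k})$. Take it so small that

$$r_k=\beta_{2k}-\pi_{2k+1}\eta_k>0,\qquad\nu_k=\frac{(1-\alpha_{2k+1})r_k}{\beta_{2k+1}},\qquad\nu_kr_k>\eta_k.$$

Then $\nu_k\to1$. Starting from $x_0=\sum\eta_ke_k$, define $x_{n+1}=(1-\alpha_n)x_n-\beta_na_n$ and $u_n=\langle x_n,e\rangle$, where

$$a_{2k}=e_k,\qquad a_{2k+1}=-\nu_ke_k-\kappa_ke,\qquad\kappa_k=\frac{\nu_kr_k-\eta_k}{\max\{\varrho,u_{2k+1}\}}.$$

We have $a_n\rightharpoonup0$, $\|a_n\|\to1$ and $u_n\ge0$. By induction,

$$x_{2k}=u_{2k}e+\pi_{2k}\sum_{j\ge k}\eta_je_j,\qquad x_{2k+1}=u_{2k+1}e-r_ke_k+\pi_{2k+1}\sum_{j>k}\eta_je_j.$$

With $k=\lfloor n/2\rfloor$ and $\delta_n=\pi_n(\eta_k-\eta_{k+1})>0$, these formulas give

$$\langle a_n,x_n\rangle-\delta_n\ge\pi_n\eta_{k+1}\ge\max\{0,\langle a_j,x_n\rangle\},\qquad j\ne n.\tag{16}$$

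Define

$$g(x)=\max\Big\{\sum_j\big(\mu_j\langle a_j,x\rangle-\tfrac12\delta_j\mu_j^2\big):\ \mu_j\ge0,\ \sum_j\mu_j\le1\Big\}.$$

This function is convex and Lipschitz, and $g\ge0=g(0)=g(\varrho e)$.

The feasible set is compact in the product topology. The objective is jointly continuous, because $a_j\rightharpoonup0$ and $\delta_j\to0$, and it is strictly concave in $\mu$. So the maximizer $\mu(x)$ is unique and coordinatewise continuous. Hence $\sum\mu_j(x)a_j$ is a norm-to-weak continuous selection of $\partial g$. It follows that $g$ is Gâteaux differentiable with this gradient. Since $\mu(0)=0$ and $\|a_j\|\to1$, we get $J\le1$.

Inequality (16) is the optimality condition for $\mu(x_n)$ to be the $n$th unit vector. Thus $\nabla g(x_n)=a_n$, and $\{x_n\}$ is a run. Theorem 4.1 gives $\limsup u_n\le\varrho$, so

$$\beta_{2k+1}\kappa_k\sim\beta_{2k}^2/\varrho\sim2\varrho\,\alpha_{2k}.$$

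With $\chi_k=1-(1-\alpha_{2k})(1-\alpha_{2k+1})\sim2\alpha_{2k}$, we obtain

$$u_{2k+2}=(1-\chi_k)u_{2k}+\chi_k(\varrho+o(1)).$$

Lemma 2.4, applied to $\pm u_{2k}$, yields $u_n\to\varrho$. Hence $x_n\to\varrho e$. By (15) this forces $J=1$, and (15) holds with equality.

**Example 5.4** (Unbounded ratio) Let $H=\mathbb R^2$, $f=0$, $\omega=\frac12\|\cdot\|^2$ and $s_n=1$. Take any parameters of Algorithm 3.1 with $\bar c=\infty$ that satisfy the variation condition of [12],

$$|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n^2).\tag{17}$$

We show that some Lipschitz convex $C^1$ function has an unbounded run. Thus $\bar c<\infty$ cannot be omitted from Theorem 4.1, even when $J=0$.

Let $N(v)=\|v\|$ for $\|v\|\ge1$, and $N(v)=(1+\|v\|^2)/2$ otherwise. Put

$$G_0(u,y)=|y|,\qquad G_\kappa(u,y)=\kappa\big[N(1+u,y/\kappa)-1-u\big]\quad(0<\kappa\le1).$$

For $\boldsymbol\kappa\in[0,1]^{\mathbb N}$, the function $g=\sum_{k\ge1}2^{-k}G_{\kappa_k}$ is convex and Lipschitz, with $g\ge0=g(0)$. It is $C^1$ if all $\kappa_k>0$. On $\Omega=\{u>0,\ y\ne0\}$ we have

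$$G_\kappa=\sqrt{\kappa^2(1+u)^2+y^2}-\kappa(1+u).$$

Hence $\partial_ug\le0$ on $\Omega$, and $\nabla g$ is jointly continuous on the Baire space $[0,1]^{\mathbb N}\times\Omega$.

Let $O_R$ be the open set of pairs $(\boldsymbol\kappa,x_0)$ whose run $x_n=(u_n,y_n)$ reaches $u_n>R$ without leaving $\Omega$. The sets $\{\kappa_k>0\}$ are open and dense. By Baire's theorem, it therefore suffices to show that each $O_R$ is dense.

Fix $\kappa_1,\dots,\kappa_{k-1}$, and put $\mu=2^{-k}$ and $\epsilon=1-(1+R)/\sqrt{(1+R)^2+1}$. By (17), $1/\alpha_n-1/\alpha_{n-1}\to0$. So, with $l=\lceil1/\alpha_m\rceil$, we have $\alpha_n/\alpha_m\to1$ and $\beta_n-\beta_m=o(\alpha_m)$ uniformly for $m\le n\le m+2l$. We can thus choose $m$ such that

$$c_m>\frac{40R}{\mu^2\epsilon},\qquad\alpha_n\le2\alpha_m,\quad\beta_n\ge\frac{\beta_m}2\qquad(m\le n\le m+2l).$$

Set $\kappa_k=\mu\beta_m/4$, and $\kappa_j=0$ for $j>k$.

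Each map $(1-\alpha_n)I-\beta_n\nabla g$ is now real analytic on the two components of $\Omega$. Its Jacobian determinant tends to $(1-\alpha_n)^2$ as $|y|\to\infty$, so it vanishes only on a null set. Preimages of null sets are therefore null. Since also $u_{n+1}\ge(1-\alpha_n)u_n$, the run from almost every $x_0\in\Omega$ stays in $\Omega$.

For such a run $|\partial_yg(x_n)|\ge\mu$, and so $|y_n|+|y_{n+1}|\ge\mu\beta_n$. At least $l$ indices in $[m,m+2l)$ therefore satisfy $|y_n|\ge\kappa_k$. If $u_n\le R$ for all $n$, then $-\partial_ug(x_n)\ge\mu\kappa_k\epsilon$ at these indices. Summing the recursion for $u_n$ gives

$$u_{m+2l}\ge l\alpha_m\big(\mu^2\epsilon c_m/8-4R\big)>R,$$

a contradiction. Hence $O_R$ is dense.

## 6 Concluding remarks

The condition $\beta_n^2/\alpha_n\to0$ guards against two different effects. In finite dimension, a finite limiting ratio replaces the minimum like-norm problem by problem (2). Bounded runs can then fail to reach $\bar x$ only if the underlying flow rotates. In infinite dimension, a gradient that is not norm continuous at $\bar x$ can displace the limit by the amount in (15).

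We have not treated the borderline case $c\theta^2=2t$ of Corollary 3.1. We also do not know whether the assumption on critical values in Theorem 3.3 can be removed.
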